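# Enforcing Opacity for Every Evolution of a Plant: Hyper-Ackermann-Complete under Nested Observations, Undecidable in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opaque discrete-event system can lose its opacity when some of its behaviour is removed. We ask for one supervisor that keeps the plant opaque however it evolves. The supervisor observes every event that it controls and every event that the adversary observes. Evolution is driven by a second agent, which may disable designated events among those it observes. Its policy is known to the adversary but not to the supervisor. When this agent's view lies between those of the adversary and the supervisor, we show that the problem is decidable and that a finite-state supervisor can be synthesized whenever any supervisor exists. The problem is then complete for hyper-Ackermannian time, even with a fully observing supervisor, one secret state and one removable event. The maximally permissive behaviour need not be context-free. The problem is undecidable if the agent may see one event more than the supervisor, or if its view is incomparable with the adversary's.

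## 1 Introduction

A discrete-event system is opaque if an adversary can never conclude from its observations that the system is in a secret state. Supervisory control enforces opacity by removing revealing behaviour. An adversary who knows the supervisor can discount the removed behaviour, so each restriction may expose another secret. Dubreil, Darondeau and Marchand solved this problem for a fixed plant, assuming that the supervisor sees all that it controls and all that the adversary sees [8].

Moulton et al. [13] pointed out that the supervisor is only one source of change. A plant may vary with time, its model may be corrected, or other agents may control it. They introduced subobservers to describe how the adversary's estimates shrink when this happens, and proposed dynamic, online and decentralized control as applications. In such applications the designer does not choose the changes and may never be told of them. Can opacity be enforced once, for all the ways in which the plant may evolve?

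We answer this question under the assumptions on the supervisor made in [8, 13]. The answer depends on which events the evolution can react to. Suppose that these include the events seen by the adversary and are all seen by the supervisor. Then the problem is decidable and finite-state supervisors suffice. However, no primitive recursive function bounds the time needed or the size of the supervisor. If the evolution reacts only to events that the adversary sees, it cannot harm opacity. In the two remaining cases the problem is undecidable.

The upper and lower bounds come from one structure. Each time a removable event occurs, the run shows that a little more of the plant is still present. A run therefore determines a chain of plants, and with it a chain of subobservers. Extra members of the chain can only help the supervisor, so Higman's lemma gives decidability. The order of the members matters, and this lets a chain store the contents of a lossy queue.

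Section 2 states the problem and the main theorem. Section 3 develops chains of subobservers, Section 4 uses them for synthesis, and Section 5 proves the lower bounds.

## 2 Problem Definition and Related Works

### 2.1 Discrete-event systems

A plant is a deterministic finite automaton (DFA) $G=(Q,\Sigma,\delta,q_0,Q_m)$ with a partial transition function and generated language $L$. It has a set $Q_S$ of secret states, specified independently of the marked states $Q_m$. We write $\delta(s)$ for $\delta(q_0,s)$ and call $s$ *secret* if $\delta(s)\in Q_S$. We write $u\le v$ if $u$ is a prefix of $v$, and $P_i$ for the natural projection onto an alphabet $\Sigma_i$.

The adversary observes $\Sigma_a$. A prefix-closed $K\subseteq L$ is (current-state) *opaque* if for every $s\in K$ there is a non-secret $t\in K$ with $P_a(t)=P_a(s)$. It is *nonblocking* if each of its strings extends within $K$ to a string leading to $Q_m$.

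A *supervisor* observes $\Sigma_s$ and controls $\Sigma_c\subseteq\Sigma_s$. It maps each observation in $\Sigma_s^*$ to a set of disabled events in $\Sigma_c$. The closed-loop languages of supervisors are exactly the languages
$$K=L\cap P_s^{-1}(K_s),\qquad K_s\subseteq P_s(L)\text{ nonempty and prefix-closed},$$
that are *controllable*, meaning $K(\Sigma\setminus\Sigma_c)\cap L\subseteq K$ [4]. If $K_s$ is regular, a DFA for it is a finite-state supervisor.

### 2.2 Enforcing opacity in an evolving plant

**Definition 1 (Evolution).** Let $\Sigma_r\subseteq\Sigma_e\subseteq\Sigma$. Events in $\Sigma_r$ are *removable*. Other events, and strings of them, are *permanent*. An *evolution* is the closed-loop language $E\subseteq L$ of an arbitrary supervisor that observes $\Sigma_e$ and controls $\Sigma_r$. A prefix-closed $K\subseteq L$ is *robustly opaque* if $K\cap E$ is opaque for every evolution $E$.

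The agent behind an evolution need not be a real controller. With $\Sigma_e=\Sigma$, the definition says that any occurrence of a removable event may turn out to be impossible.

**Problem 1 (Robust Opacity Control).** We are given $G$, $Q_S$, alphabets with $\Sigma_a,\Sigma_c\subseteq\Sigma_s$ and $\Sigma_r\subseteq\Sigma_e$, and prefix-closed regular languages $L_{\min}\subseteq L_{\max}\subseteq L$. Find a supervisor whose closed-loop language $K$ satisfies $L_{\min}\subseteq K\subseteq L_{\max}$ and makes $K\cap E$ opaque and nonblocking for every evolution $E$.

An instance is *plain* if $Q_m=Q$, $L_{\min}=\{\epsilon\}$ and $L_{\max}=L$, so that robust opacity is the only requirement. All our lower bounds use plain instances.

The hyper-Ackermannian class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(p(n))$, where $F_{\omega^\omega}$ is the fast-growing function of index $\omega^\omega$ and $p$ is multiply recursive. A problem hard for this class has no multiply recursive algorithm, and hence no primitive recursive one [14].

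**Theorem 1 (Classification by the view of the evolving agent).**

1. *If $\Sigma_e\subseteq\Sigma_a$, robust opacity coincides with opacity, and solvability of Problem 1 is decidable.*
2. *For instances with $\Sigma_a\subseteq\Sigma_e\subseteq\Sigma_s$, solvability is $\mathbf F_{\omega^\omega}$-complete, and a finite-state solution can be computed whenever a solution exists. Hardness holds with $\Sigma_e=\Sigma_s=\Sigma$, one secret state and one removable event.*
3. *For instances with $\Sigma_a\subseteq\Sigma_e\not\subseteq\Sigma_s$, solvability is undecidable, even if $\Sigma_e=\Sigma$ and only one event is hidden from the supervisor.*
4. *For instances with $\Sigma_a$ and $\Sigma_e$ incomparable, solvability is undecidable, even if $\Sigma_s=\Sigma$ and $\Sigma_c=\emptyset$.*

Every instance falls under one of these cases.

### 2.3 Other approaches

It is well known that secrecy need not survive refinement [2]. The closest work on control is by Darondeau, Marchand and Ricker [7], who ask for one opacity-enforcing controller for all models of a modal transition system. This corresponds to $\Sigma_e=\Sigma$, with removability attached to transitions. Their solutions need the restrictions in Table 1, and we know of no later solution without them. Our results cover their setting under full observation, for arbitrary regular secrets and uncontrollable events.

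| Reference | Plant | Assumptions | Result |
|---|---|---|---|
| [8] | Fixed | $\Sigma_a,\Sigma_c\subseteq\Sigma_s$ | Regular maximally permissive supervisor |
| [7] | Any model of a modal transition system | The adversary sees every event, or the secret is closed under extension and uncontrollable events are restricted | Regular maximally permissive supervisor |
| This paper | Any evolution | $\Sigma_a,\Sigma_c\subseteq\Sigma_s$ and $\Sigma_r\subseteq\Sigma_e$ | Theorem 1 |

*Table 1. Opacity control against a supervisor-aware adversary.*

Other extensions keep the plant fixed. Badouel et al. consider several adversaries and find that optimal control need not be regular [3]. Cui et al. let the adversary learn the supervisor's decisions online [6]. Yin gives a recent survey [17].

From [13] we take the idea of comparing the estimates of nested plants by inclusion. We do not use its algorithms, which relabel the states of one fixed observer, because relabelling is not always enough. Consider the transitions
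$$0\xrightarrow{a}1\xrightarrow{h}2\xrightarrow{d}7,\qquad 0\xrightarrow{b}3\xrightarrow{h}4,\qquad 1,3\xrightarrow{c}5,\qquad 2,4\xrightarrow{c}6.$$
Let 5 and 7 be secret, let only $h$ be hidden from the adversary, and let only $d$ be uncontrollable. The `SYNTHESIZE` algorithm in the arXiv version of [13] removes 7 and 2. It keeps the estimate $\{5,6\}$, since $bhc$ still reaches 6, and stops. Yet the observation $ac$ now reveals state 5.

## 3 Relating Evolutions: Chains of Subobservers

### 3.1 The least evolution containing a string

We first remove the quantifier over evolutions by using least models, as in the modal setting [7]. The *anchor* $\operatorname{anc}(v)$ of a string is its longest prefix ending in a removable event, or $\epsilon$ if there is none. For $s\in L$, put
$$E(s)=\{t\in L:\operatorname{anc}(P_e(t))\le P_e(s)\}.$$
A *cover* of $s$ in $K$ is a non-secret $t\in K\cap E(s)$ with $P_a(t)=P_a(s)$. A non-secret string of $K$ covers itself.

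**Lemma 1 (Least evolutions suffice).** *A prefix-closed $K\subseteq L$ is robustly opaque if and only if each of its strings has a cover in $K$. All the languages $K\cap E$ are nonblocking if and only if each $s\in K$ has a permanent continuation $u$ with $su\in K$ and $\delta(su)\in Q_m$.*

*Proof.* Consider the policy that enables a removable event $\sigma$ after observation $v$ exactly when $v\sigma\le P_e(s)$. Its closed-loop language is $E(s)$. Every policy that permits $s$ enables at least these events, so $E(s)$ is the least evolution containing $s$.

For a given $s$, each property asks for a suitable string in $K\cap E$. It therefore holds for all $E\ni s$ exactly when it holds for $E(s)$. Finally, a string $su\in L$ lies in $E(s)$ exactly when $u$ is permanent. ∎

It follows that a union of solutions is a solution. A solvable instance thus has a maximally permissive closed-loop language, which we denote by $K^\uparrow$.

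If $\Sigma_e\subseteq\Sigma_a$, then $P_a(t)=P_a(s)$ already implies $t\in E(s)$ for $t\in L$. Robust opacity is then ordinary opacity. Moreover, replacing $\Sigma_e$ by $\Sigma_a$ changes neither condition in Lemma 1. Hence part 1 of Theorem 1 follows from part 2.

### 3.2 Basic instances

It is convenient to express every requirement other than opacity in one form.

**Definition 2 (Basic instance).** A basic instance consists of:

- a DFA with secret states and removable events;
- a map $\pi$, extended to strings, that sends each event to an observed letter or to $\epsilon$;
- for each state $q$, a finite family $\mathcal O(q)$ of regular languages, called *obligations*, whose strings are defined from $q$ and contain at most one removable event.

Covers are defined as before, with $\Sigma_e=\Sigma$ and with $\pi$ in place of $P_a$. A *solution* is a nonempty prefix-closed $K\subseteq L$ in which every $s\in K$ has a cover and satisfies $sO\cap K\ne\emptyset$ for all $O\in\mathcal O(\delta(s))$.

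For example, an uncontrollable event $\sigma$ defined at $q$ gives the obligation $\{\sigma\}$. We call an event or string *silent* if $\pi$ sends it to $\epsilon$.

**Lemma 2 (Reduction to basic instances).** *From an instance of Problem 1 with $\Sigma_a\subseteq\Sigma_e\subseteq\Sigma_s$, one can compute in elementary time finitely many basic instances, at least one of which is solvable exactly when the original is. A regular solution of any of them yields a finite-state supervisor in elementary time. If $\Sigma_e=\Sigma_s$, one basic instance suffices, and its solutions are exactly the projections $P_s(K)$ of the original solutions.*

*Proof.* See the Appendix. ∎

A deterministic finite modal transition system with a fully observing controller also gives a basic instance. Take its product with a complete DFA for the secret and give every transition its own event. Make the may-only transitions removable, let $\pi$ return the projection of the old label, and turn uncontrollable transitions into obligations.

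Until the end of Section 4 we work with a basic instance.

### 3.3 Positions and moves

Let $K$ be a solution and $s\in K$. Let $\alpha_0=\epsilon$, and let $\alpha_1<\dots<\alpha_m$ be the prefixes of $s$ that end in a removable event. Define
$$B_j=\{\delta(t):t\in K,\ \operatorname{anc}(t)=\alpha_j,\ \pi(t)=\pi(s)\},\qquad x_K(s)=(B_0\cdots B_m,\ \delta(s)).$$
The evolutions $E(\alpha_0)\subseteq\dots\subseteq E(\alpha_m)=E(s)$ form a chain. After observing $\pi(s)$ in $K\cap E(\alpha_j)$, the adversary has the estimate $B_0\cup\dots\cup B_j$. These estimates are nested, as in the subobserver relation of [13].

We keep the individual sets $B_j$ because their unions lose information. A string with anchor $\alpha_j$ can be covered only by strings with anchors $\alpha_0,\dots,\alpha_j$. Two occurrences of the same state in different sets may therefore have different futures.

**Definition 3 (Position).** A *position* of length $m+1$ is a pair $(B_0\cdots B_m,q)$ with $B_j\subseteq Q$ and $q\in B_m$. The sets $B_j$ are its *levels*. Its *parts* are the positions $(B_0\cdots B_j,p)$ with $j\le m$ and $p\in B_j$.

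To describe how positions change, we treat $\epsilon$ as an additional silent permanent event with $\delta(q,\epsilon)=q$. When $o$ is an observed letter or $\epsilon$, put
$$B\cdot o=\{\delta(p,\tau):p\in B,\ \tau\text{ a permanent event},\ \pi(\tau)=o\}.$$
In particular, $B\subseteq B\cdot\epsilon$.

A set $C$ is *supported* by $D$ if every state of $C$ is reached from $C\cap D$ by a silent permanent path, possibly empty, that stays in $C$. This remains true if $D$ is enlarged. A position $(C,q_0)$ is *initial* if $C$ is supported by $\{q_0\}$.

**Definition 4 (Move).** Let $x=(B_0\cdots B_m,q)$ and $q'=\delta(q,\sigma)$. The *seeds* of $x$ and $\sigma$ are the sets $D_j=B_j\cdot\pi(\sigma)$ for $j\le m$, followed by $D_{m+1}=\{q'\}$ if $\sigma$ is removable. There is a *move*
$$x\xrightarrow{\sigma}(C_0\cdots C_l,q')$$
if the target is a position and there are indices $f(0)<\dots<f(l)$, ending with the index of the last seed, such that each $C_i$ is supported by $D_{f(i)}$.

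A move may thus forget any seed except the last.

**Definition 5 (Closed set).** A set $W$ of positions is *closed* if each $x=(B_0\cdots B_m,q)\in W$ satisfies:

- **(C1)** All parts of $x$ belong to $W$.
- **(C2)** Some level of $x$ contains a non-secret state.
- **(C3)** For each $O\in\mathcal O(q)$, some sequence of moves from $x$ stays in $W$ and spells a string of $O$.

A union of closed sets is closed.

**Lemma 3 (A solution gives a closed set).** *Let $K$ be a solution. Then $x_K(\epsilon)$ is initial. Whenever $s\sigma\in K$, there is a move $x_K(s)\xrightarrow{\sigma}x_K(s\sigma)$ that uses every seed. The set $W_K=\{x_K(s):s\in K\}$ is closed.*

*Proof.* The only level of $x_K(\epsilon)$ consists of the states reached by the silent permanent strings of $K$. Since $K$ is prefix-closed, this level is supported by $\{q_0\}$.

Let $B_j$ and $C_j$ be the levels of $x_K(s)$ and $x_K(s\sigma)$, and first let $j\le m$. If $\sigma$ is silent, then $C_j=B_j\subseteq D_j$.

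If $\sigma$ is not silent, take a string $t$ contributing to $C_j$. Write $t=t'\tau v$, where $\tau$ is its last non-silent event. Then $\pi(t')=\pi(s)$ and $\pi(\tau)=\pi(\sigma)$. The anchor $\alpha_j$ of $t$ is a prefix of $s$, so it has fewer non-silent events than $t'\tau$. Hence $\alpha_j\le t'$ and $\tau v$ is permanent. It follows that $\delta(t')\in B_j$, that $\delta(t'\tau)\in C_j\cap D_j$, and that the path along $v$ stays in $C_j$.

If $\sigma$ is removable, the strings contributing to $C_{m+1}$ are the strings $s\sigma v\in K$ with $v$ silent and permanent. So $C_{m+1}$ is supported by $\{\delta(s\sigma)\}$. This establishes the move.

If $t$ contributes $p$ to $B_j$, then $x_K(t)=(B_0\cdots B_j,p)$, which gives (C1). A cover of $s$ gives (C2). For (C3), choose $u\in O$ with $su\in K$ and follow the moves just constructed. ∎

## 4 Synthesizing Robust Supervisors

### 4.1 The `PRUNE` algorithm

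For a closed set $W$, let $N_W$ be the nondeterministic automaton whose states are the positions in $W$ and whose transitions are the moves between them. Its initial states are the initial positions in $W$, and every state is accepting.

> **Algorithm 1: `PRUNE`**
>
> **Data:** a basic instance and a length bound $\ell$.
>
> **Result:** an automaton generating a solution, or failure.
>
> 1. Let $W$ be the set of all positions of length at most $\ell$.
> 2. While some position in $W$ violates (C1), (C2) or (C3), remove it.
> 3. If $W$ contains an initial position, return $N_W$. Otherwise fail.

No member of a closed subset of the starting set is ever removed. The algorithm therefore computes the greatest closed set of positions of length at most $\ell$. Condition (C3) is an emptiness test on a product of finite automata, so the running time is $2^{O(|Q|\ell)}$ times a polynomial in the size of the instance.

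### 4.2 Worked example

Consider the plant
$$0\xrightarrow{c}1\xrightarrow{a}3,\qquad 0\xrightarrow{r}2\xrightarrow{a}4,\qquad 2\xrightarrow{c}1.$$
State 3 is secret. Only $a$ is seen by the adversary, only $c$ is controllable, and only $r$ is removable. The plant is opaque, but $ca$ has no cover because an evolution may remove $r$. The string $rca$ is covered by $ra$.

The five positions
$$(\{0\},0),\quad(\{1,2\},1),\quad(\{1,2\},2),\quad(\{3,4\},3),\quad(\{3,4\},4)$$
form a closed set. Its automaton disables $c$ at state 0 and enables it at state 2. For this solution $x_K(r)=(\{0\}\{1,2\},2)$. The closed set does without the first level, which the move on $r$ forgets.

### 4.3 Technical developments

Two things need proof. A closed set must give a solution although its moves forget levels, and some bound $\ell$ must suffice.

**Lemma 4 (A closed set gives a solution).** *If a finite or infinite closed set $W$ contains an initial position, then $L(N_W)$ is a solution.*

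*Proof.* The language is nonempty and prefix-closed. It is contained in $L$ because the state component of a position follows $\delta$. It meets the obligations by (C3). By (C2), covers exist once we prove the following claim.

*Claim. Suppose that $s$ reaches $(B_0\cdots B_m,q)$ in $N_W$. Then each part of this position is reached by some $t\in E(s)$ with $\pi(t)=\pi(s)$.*

First observe that a silent permanent transition inside the last level is a move that leaves all levels unchanged, because $B_j\subseteq B_j\cdot\epsilon$. By (C1), such a move stays in $W$. This proves the claim for runs of length zero, by the definition of an initial position.

Now assume the claim for a run on $s$, and extend the run by a move
$$(B_0\cdots B_m,q)\xrightarrow{\sigma}(C_0\cdots C_l,q')$$
with index map $f$. Let $p\in C_i$. There are a state $p_0\in C_i\cap D_{f(i)}$ and a silent permanent path $v$ from $p_0$ to $p$ inside $C_i$. We find a string $t'\in E(s\sigma)$ with $\pi(t')=\pi(s\sigma)$ that reaches $(C_0\cdots C_i,p_0)$.

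- If $f(i)=m+1$, then $i=l$ and $p_0=q'$. Take $t'=s\sigma$.
- If $f(i)\le m$, then $p_0=\delta(p',\tau)$ for some $p'\in B_{f(i)}$ and some permanent $\tau$ with $\pi(\tau)=\pi(\sigma)$. By induction, some $t\in E(s)$ with $\pi(t)=\pi(s)$ reaches $(B_0\cdots B_{f(i)},p')$. The seeds of this position and $\tau$ are $D_0,\dots,D_{f(i)}$. Restricting $f$ therefore gives a move on $\tau$ to $(C_0\cdots C_i,p_0)$, which is in $W$ by (C1). Take $t'=t\tau$. It has the same anchor as $t$, so it lies in $E(s)\subseteq E(s\sigma)$.

By the first observation, $t'v$ reaches $(C_0\cdots C_i,p)$. It has the same anchor and the same observation as $t'$. This proves the claim. ∎

Regard a position as the word $B_0\cdots B_{m-1}(B_m,q)$ over the finite alphabet $\Gamma=2^Q\cup(2^Q\times Q)$. Write $x\preceq y$ if $x$ is obtained from $y$ by deleting letters. For positions, this forces the last letters to agree.

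**Lemma 5 (Extra levels do no harm).** *Suppose that $y$ is obtained from the position $x$ by inserting levels before the last and by enlarging levels. Then every move $x\xrightarrow{\sigma}z$ gives a move $y\xrightarrow{\sigma}z$. In particular, this holds when $x\preceq y$.*

*Proof.* The seeds of $x$ are contained, term by term, in a subsequence of the seeds of $y$ that includes the last one. Support is preserved when seeds are enlarged. ∎

We use the following quantitative form of Higman's lemma [11]. A sequence of words $x_1,x_2,\dots$ is *bad* if there are no $i<j$ with $x_i\preceq x_j$.

**Fact 1** (Schmitz and Schnoebelen [15, Eq. (37)], with [14, Sections 4 and 5]). *There is a function $\lambda$ such that every bad sequence over $k\ge2$ letters with $|x_i|\le i$ has at most $\lambda(k)$ terms. If $k$ is elementary in the input size, then computing $\lambda(k)$ and running any procedure whose time is elementary in $\lambda(k)$ stays within the time bound of $\mathbf F_{\omega^\omega}$.*

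The next proof follows the usual cut-off argument for well-structured systems and monotonic games [1, 9].

**Lemma 6 (Short positions suffice).** *If the instance is solvable, then some closed set of positions of length at most $\lambda(|\Gamma|)+1$ contains an initial position.*

*Proof.* Fix a solution $K$. We build sets $V_0\subseteq V_1\subseteq\dots\subseteq W_K$, starting with the set $V_0$ of parts of $x_K(\epsilon)$.

At stage $i\ge1$, look for a position $x_i\in V_{i-1}$ such that $x_j\not\preceq x_i$ for every $j<i$. If there is none, stop. Otherwise write $x_i=x_K(s)$. For each $O\in\mathcal O(\delta(s))$, choose $u\in O$ with $su\in K$. Obtain $V_i$ by adding the positions $x_K(su')$, for all prefixes $u'$ of the chosen strings, together with their parts.

Each chosen $u$ contains at most one removable event. By induction, the positions in $V_i$ have length at most $i+1$, and so $|x_i|\le i$. The sequence $x_1,x_2,\dots$ is bad. The construction therefore stops with a set $V_n$, where $n\le\lambda(|\Gamma|)$.

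This set satisfies (C1) by construction and (C2) by Lemma 3. For (C3), let $x\in V_n$. Since the construction stopped, $x_i\preceq x$ for some $i$. The two positions have the same state and hence the same obligations. For each obligation, $V_n$ contains a suitable sequence of moves from $x_i$. If that sequence is empty, it also serves for $x$. Otherwise Lemma 5 lets its first move start at $x$. ∎

### 4.4 Proof of correctness and time complexity

**Theorem 2.** *For $\Sigma_a\subseteq\Sigma_e\subseteq\Sigma_s$, solvability of Problem 1 is in $\mathbf F_{\omega^\omega}$. If a solution exists, a finite-state solution can be computed within the same time bound.*

*Proof.* Apply Lemma 2 and run `PRUNE` on each basic instance with $\ell=\lambda(|\Gamma|)+1$. By Lemma 4, any automaton returned generates a regular solution, which Lemma 2 turns into a finite-state supervisor. By Lemma 6, an automaton is returned for every solvable basic instance.

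The number of basic instances and the sizes of their alphabets $\Gamma$ are elementary in the input size. The remaining work is elementary in the input size and $\ell$, so Fact 1 gives the time bound. ∎

### 4.5 The maximally permissive supervisor

The supervisor of Theorem 2 need not be maximally permissive, and Section 5 shows that no finite-state supervisor can be in general. Membership of a string $s\in L_{\max}$ in $K^\uparrow$ is still decidable: add the prefixes of $s$ to $L_{\min}$ and apply Theorem 2. When $\Sigma_e=\Sigma_s$, the maximally permissive supervisor can also be run online by relabelling one chain.

**Theorem 3.** *Fix a solvable instance with $\Sigma_e=\Sigma_s$. Its maximally permissive supervisor has an implementation using $O(m+1)$ bits of memory and $O(m+1)$ time per observed event, where $m$ is the number of removable events so far.*

The constants depend on the instance. The implementation uses a finite table, which we show to exist but do not claim to compute.

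*Proof.* Work in the single basic instance of Lemma 2, and write $K^\uparrow$ for its greatest solution. Let $W^\uparrow$ be the union of all closed sets. Lemmas 3 and 4 give $L(N_{W^\uparrow})=K^\uparrow$.

Call a position *good* if it satisfies (C2) and each of its obligations is met by a sequence of moves whose positions after the first lie in $W^\uparrow$. A position lies in $W^\uparrow$ exactly when all its parts are good. Necessity is clear. For sufficiency, adding those parts to $W^\uparrow$ gives a closed set.

By Lemma 5, inserting or enlarging levels preserves goodness. By Higman's lemma there are finitely many $\preceq$-minimal good positions. Hence some DFA $A$ recognizes the good positions.

Given seeds $D_0,\dots,D_n$, define their *sweep* $C_0\cdots C_n$ from left to right. Let $C_j$ be the largest set $C$ supported by $D_j$ such that $(C_0\cdots C_{j-1}C,p)$ is good for all $p\in C$. It exists because the empty set qualifies and qualifying sets are closed under union. It depends only on $D_j$ and on the state of $A$ after reading $C_0\cdots C_{j-1}$. The sweep is thus one pass of a finite transducer.

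The supervisor stores a position $y$, initially the sweep of the single seed $\{q_0\}$ together with $q_0$. For an event $\sigma$ leading to $q'$, it sweeps the seeds of $y$ and $\sigma$. It permits $\sigma$ exactly when $q'\in C_n$. If $\sigma$ occurs, it stores $(C_0\cdots C_n,q')$.

We show by induction on $s\in K^\uparrow$ that the stored position is reached by $s$ in $N_{W^\uparrow}$ and contains $x_{K^\uparrow}(s)$ level by level, and that the decisions are correct.

Suppose that $q'\in C_n$. All parts of the new position are good, so it lies in $W^\uparrow$. It is reached from $y$ by a move on $\sigma$, so $s\sigma\in K^\uparrow$.

Conversely, suppose that $s\sigma\in K^\uparrow$, and let $C'_j$ be the levels of $x_{K^\uparrow}(s\sigma)$. By Lemma 3 and the induction hypothesis, $C'_j$ is supported by $D_j$. If $C'_i\subseteq C_i$ for all $i<j$, then $(C_0\cdots C_{j-1}C'_j,p)$ is good for every $p\in C'_j$, and so $C'_j\subseteq C_j$. The inclusion therefore holds at every level, and in particular $q'\in C_n$. The same two arguments, applied to the seed $\{q_0\}$, give the base case. ∎

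### 4.6 Discussion

`PRUNE` is sound for every $\ell$, so it can be run with increasing bounds and stopped at the first success. If no string of the basic instance has more than $d$ removable events, Lemma 3 shows that $\ell=d+1$ already yields its greatest solution. For $d=0$, positions are pairs of a state and an estimate, as in the fixed-plant problem [8]. We show next that removable events on cycles make the general bound unavoidable.

## 5 The Limits of Robust Opacity Control

### 5.1 Storing lossy channels in a chain

A *lossy channel system* has finitely many locations and FIFO channels. Each rule changes the location and either writes a message to a channel or reads a specified message from the head of a channel. Messages may be lost at any time. We may assume that the channels have disjoint message alphabets and start empty.

**Fact 2** (Chambart and Schnoebelen [5]; see [14] for the class). *Deciding whether a lossy channel system has an infinite run is $\mathbf F_{\omega^\omega}$-hard.*

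We use a variant without spontaneous losses. A *seek machine* has operations *write $m$* and *seek $m$*. The latter is enabled when $m$ occurs in its channel, and it deletes everything before the first occurrence of $m$.

**Lemma 7.** *Deciding whether a seek machine has an infinite run is $\mathbf F_{\omega^\omega}$-hard.*

*Proof.* Call a run of a lossy channel system *lazy* if reading $m$ deletes the shortest prefix ending in $m$ and nothing else is ever lost. Any executable sequence of rules is executable lazily. Indeed, by induction, each channel of the lazy run contains the corresponding channel of the original run as a subword.

Give each channel a new separator $\#$. Replace a write of $m$ by *write $m$, write $\#$*. Replace a read of $m$ by *seek $m$, seek $\#$*. A content $m_1\cdots m_n$ is represented by $m_1\#\cdots m_n\#$, possibly with one leading $\#$. The resulting seek machine simulates exactly the lazy runs. ∎

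**Theorem 4.** *Solvability is $\mathbf F_{\omega^\omega}$-hard for plain instances with $\Sigma_e=\Sigma_s=\Sigma$, one secret state and one removable event.*

*Proof.* Take a seek machine with initial location $z_0$. The plant starts at $z_0$. It has two states $\mathsf{sec}$ and $\mathsf{ok}$ without outgoing transitions, and only $\mathsf{sec}$ is secret.

For each location $z$, add $z\xrightarrow{g}\mathsf{sec}$. For each rule $\rho$ from $z$ to $z'$, add
$$z\xrightarrow{c_\rho}\rho^1\xrightarrow{a_\rho}\rho^2\xrightarrow{r}\rho^3\xrightarrow{h}z',\qquad \rho^1\xrightarrow{g}\mathsf{ok}.$$
Each message $n$ is also a state. For every rule $\rho$, add
$$n\xrightarrow{a_\rho}(n,\rho,1)\xrightarrow{c}(n,\rho,2)\xrightarrow{h}n.$$
If $\rho$ writes $m$, add $\rho^3\xrightarrow{w}m$. If $\rho$ seeks $m$, add
$$\rho^3\xrightarrow{k}\mathsf{sec},\qquad (m,\rho,2)\xrightarrow{k}\mathsf{ok},\qquad (n,\rho,2)\xrightarrow{k}\mathsf{sec},$$
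where $n$ ranges over the other messages of the channel of $m$.

The adversary sees $g$, $k$ and the events $a_\rho$. The controllable events are $c$ and the events $c_\rho$. Only $r$ is removable.

*Strings and their covers.* Fix a path $\rho_1\rho_2\cdots$ of rules from $z_0$, not necessarily executable. Put
$$s_0=\epsilon,\qquad \alpha_i=s_{i-1}c_{\rho_i}a_{\rho_i}r,\qquad s_i=\alpha_ih.$$
If $\rho_j$ writes a message, call it $m_j$, and for $i>j$ put
$$\mu_{j,i}=\alpha_j\,w\,(a_{\rho_{j+1}}ch)\cdots(a_{\rho_{i-1}}ch)\,a_{\rho_i}c.$$
This string represents the survival of that message through step $i$. Its anchor is $\alpha_j$.

The strings observed as $a_{\rho_1}\cdots a_{\rho_i}g$ are the secret string $s_ig$ and the non-secret strings $s_ic_\rho g$. They all have the same anchor.

Strings observed as $a_{\rho_1}\cdots a_{\rho_i}k$ exist only if $\rho_i$ seeks some message $m$. They are the secret string $\alpha_ik$ and the strings $\mu_{j,i}k$ with $m_j$ on the channel of $m$. The string $\mu_{j,i}k$ is non-secret exactly when $m_j=m$.

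Let $K$ be a closed-loop language. Since $g$ and $k$ are uncontrollable, its strings with these observations all have covers exactly when the following conditions hold.

1. If $s_i\in K$, then $s_ic_\rho\in K$ for some rule $\rho$.
2. If $\rho_i$ seeks $m$ and $\alpha_i\in K$, then $\mu_{j,i}\in K$ for some $j<i$ with $m_j=m$.
3. If $\rho_i$ seeks $m$ and $\mu_{j,i}\in K$ with $m_j$ on the channel of $m$, then $\mu_{j',i}\in K$ for some $j'\le j$ with $m_{j'}=m$.

Robustness enters through the inequality $j'\le j$, which says that $\alpha_{j'}$ is a prefix of $\mu_{j,i}k$.

*From a run to a supervisor.* Suppose that the path is an infinite run. Let $J_i$ be the set of indices of the writes whose messages are present after step $i$. Enable $c_\rho$ only after $s_i$, and only for $\rho=\rho_{i+1}$. Enable $c$ only when it completes a string $\mu_{j,i}$ with $j\in J_i$.

Deleted messages never return, so $\mu_{j,i}\in K$ exactly when $j\in J_i$. Condition 1 is immediate. Conditions 2 and 3 hold because, after a seek of $m$, the oldest message of that channel is $m$. A string whose events $a_\rho$ depart from the run stops in a non-secret state $(n,\rho,1)$. Thus every string of $K$ has a cover.

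*From a supervisor to a run.* Let $K$ be a solution. By condition 1 and controllability, any $s_i\in K$ extends to some $s_{i+1}\in K$. Starting from $s_0$, we obtain an infinite path with every $s_i\in K$. We show by induction on $i$ that its first $i$ rules are executable and that $\mu_{j,i}\in K$ implies $j\in J_i$.

If $\mu_{j,i}\in K$, then either $j=i-1$ or $\mu_{j,i-1}\in K$. In both cases $j\in J_{i-1}$. This completes the step when $\rho_i$ is a write.

Suppose that $\rho_i$ seeks $m$. Condition 2 then shows that $m$ is present, so the seek is enabled. If $\mu_{j,i}\in K$ and $m_j$ is on the channel of $m$, condition 3 gives an occurrence of $m$ at or before it, so it survives. Other channels are unchanged. This completes the induction.

The instance is therefore solvable exactly when the machine has an infinite run. The construction takes polynomial time, and Lemma 7 applies. ∎

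Theorems 2 and 4 prove part 2 of Theorem 1.

**Corollary 1 (The memory of robust supervisors).** *The following hold for plain instances with $\Sigma_e=\Sigma_s=\Sigma$.*

1. *No multiply recursive function of the instance size bounds the number of states of a smallest solution for all solvable instances.*
2. *There is a solvable instance for which $K^\uparrow$ is not context-free and the maximally permissive supervisor needs $\Omega(n)$ bits after $n$ events.*

*Proof.* (1) A finite-state supervisor can be verified in exponential time. In the closed-loop DFA, let $A(s)$ be the set of states reached by strings of $K\cap E(s)$ with the same observation as $s$. The decomposition in the proof of Lemma 3 shows that $A(s\sigma)$ is the closure of
$$A(s)\cdot P_a(\sigma)\ \cup\ \{\delta(s\sigma)\}$$
under silent permanent transitions. It suffices to explore the pairs $(\delta(s),A(s))$ and check that each $A(s)$ contains a non-secret state. A multiply recursive size bound would thus give a multiply recursive decision procedure by exhaustive search, contrary to Theorem 4.

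(2) Apply the reductions to the channel system with one location and one channel, and with rules $!0$, $!1$, $?0$, $?1$ that write and read two messages. The proof of Theorem 4 shows that $s_i\in K^\uparrow$ exactly when $\rho_1\cdots\rho_i$ extends to an infinite run. Here every finite run does.

Map each of the four rules to the eight events that simulate it. The inverse image of $K^\uparrow$, intersected with $(!0)^*(!1)^*(?0)^*(?1)^*$, is
$$\{(!0)^i(!1)^j(?0)^{i'}(?1)^{j'}:i'\le i,\ j'\le j\}.$$
By the pumping lemma this language is not context-free, so neither is $K^\uparrow$.

After a word of length $n$ has been written, it is the only word of length $n$ that can be read back without further writes. The supervisor must therefore distinguish $2^n$ strings of length $8n$ that lead to the same plant state. ∎

The linear memory bound of Theorem 3 is thus optimal in the worst case.

### 5.2 Hiding one event from the supervisor

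**Theorem 5.** *Solvability is undecidable for plain instances with $\Sigma_e=\Sigma$, $\Sigma_r=\{r\}$ and $\Sigma_s=\Sigma\setminus\{r\}$.*

*Proof.* We reduce from non-halting of deterministic two-counter machines started in $(z_0,0,0)$ [12]. A rule $\rho$ leads from a location $z$ to a location $z'$ and is guarded by zero tests. It adds $(d,e)$ to the counters, where $|d|+|e|\le1$, and never makes a counter negative. We may assume that $z'\ne z$ and $z'\ne z_0$. We consider only the initial configuration and the configurations with a location other than $z_0$.

For such a configuration $\kappa=(z,x,y)$, let $\rho$ be the rule that applies, or the symbol $\mathsf{halt}$ if none does. Put
$$s_\kappa=a^x\,r\,a\,b\,a^y\,c_z\,a\,k_\rho.$$
For every rule $\rho$ with target $z'$ and update $(d,e)$, and all $x,y'\ge0$, put
$$t_{\rho,x,y'}=a^x\,r\,a^{1+d}\,b\,a^{y'}\,c_{z'}\,a^{1-d-e}\,k_\rho.$$
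Both families are regular, and they are disjoint because $z'\ne z$. Let $G$ generate the prefixes of their union, with exactly the strings $s_\kappa$ secret. The adversary sees $a$ and the events $k_\rho$. The controllable events are the $c_z$ with $z\ne z_0$.

A cover of $s_\kappa$ ends in $k_\rho$ and is non-secret. If $\rho=\mathsf{halt}$, there is no such string. Otherwise the cover is some $t_{\rho,x',y'}$. Its anchor $a^{x'}r$ must be a prefix of $s_\kappa$, so $x'=x$. Counting occurrences of $a$ gives $y'=y+e$. Thus $s_\kappa$ has a cover in $K$ exactly when $t_{\rho,x,y+e}\in K$.

Say that a supervisor *admits* $(z,x,y)$ if it does not disable $c_z$ after observing $a^{x+1}ba^y$. Then $s_\kappa\in K$ exactly when $\kappa$ is admitted. Since the supervisor does not see $r$, we have $t_{\rho,x,y+e}\in K$ exactly when the successor $(z',x+d,y+e)$ is admitted.

The initial configuration is always admitted, and the others can be chosen freely. A solution therefore exists exactly when some set of configurations contains the initial one and contains a successor of each of its members. This holds exactly when the machine does not halt. ∎

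### 5.3 Incomparable views

The last case reduces to a comparison of two projections at once, as does Tripakis's result on joint observability [16].

**Theorem 6.** *Solvability is undecidable for plain instances with $\Sigma_s=\Sigma$, $\Sigma_c=\emptyset$, and $\Sigma_a$ and $\Sigma_e$ incomparable.*

*Proof.* Let $A$ and $B$ be disjoint alphabets and let $R_1,R_2\subseteq(A\cup B)^*$ be regular. It is undecidable whether for every $u\in R_1$ there is a $u'\in R_2$ with the same projections onto both $A$ and $B$. This is the inclusion problem for rational relations [10].

Using new events, let $G$ generate the prefixes of $h_1R_1rk\cup h_2R_2rk$, with exactly $h_1R_1rk$ secret. Put $\Sigma_a=A\cup\{k\}$, $\Sigma_e=B\cup\{r\}$ and $\Sigma_r=\{r\}$. The only closed-loop language is $L$.

A cover of $h_1urk$ is a string $h_2u'rk$ with $P_A(u')=P_A(u)$ and $P_B(u')r\le P_B(u)r$. The last condition says that $P_B(u')=P_B(u)$. So $L$ is robustly opaque exactly when the inclusion holds. ∎

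Theorems 5 and 6 complete the proof of Theorem 1.

## 6 Conclusion

A supervisor can be synthesized once for all evolutions of a plant when the views of the adversary, the evolving agent and the supervisor are nested in that order. The relevant information is a chain of subobservers. Chains of bounded length suffice to find a finite-state solution whenever one exists, but the bound is hyper-Ackermannian in the worst case. Maximal permissiveness can require unbounded memory, and hiding one event from the supervisor can make the problem undecidable.

We have kept the assumption $\Sigma_c\subseteq\Sigma_s$ throughout. Without it, solutions need not be closed under union, and the reduction in Lemma 2 does not apply. We also leave open whether the finite table of Theorem 3 can be computed from the instance.

## Appendix: Omitted Proofs

*Proof of Lemma 2.* We proceed in three steps. Each is effective and takes elementary time.

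**Step 1: obligations.** Replace $G$ by its product with complete DFAs for $L_{\min}$ and $L_{\max}$. This changes neither the language nor the evolutions. Give a state $q$ the following obligations:

- $\{\sigma\}$, for each $\sigma$ defined at $q$ that is uncontrollable or leads to a state accepted by the DFA for $L_{\min}$;
- $\emptyset$, if $q$ is rejected by the DFA for $L_{\max}$;
- the set of permanent strings leading from $q$ to a marked state.

By Lemma 1, the solutions of Problem 1 are the languages $K=L\cap P_s^{-1}(K_s)$, with $K_s\subseteq P_s(L)$ nonempty and prefix-closed, that meet all obligations and contain a cover of each of their strings.

**Step 2: making $\Sigma_s=\Sigma$.** This step adapts the reduction of [8]. Replace $G$ by its observer for $\Sigma_s$, which generates $P_s(L)$. An observer state $X$ is secret if $X\subseteq Q_S$. Its obligations are the languages $P_s(O)$ with $O\in\mathcal O(q)$ and $q\in X$.

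For $s\in K$ and $u\in O\in\mathcal O(\delta(s))$, we have $su\in K$ exactly when $P_s(s)P_s(u)\in K_s$. Hence $K$ meets its obligations exactly when $K_s$ does.

Since $\Sigma_a,\Sigma_e\subseteq\Sigma_s$, the conditions $t\in K\cap E(s)$ and $P_a(t)=P_a(s)$, for $s,t\in L$, depend only on $P_s(s)$ and $P_s(t)$. An observation is non-secret exactly when it is the projection of a non-secret string. Hence all strings of $K$ have covers exactly when all strings of $K_s$ do.

If $\Sigma_e=\Sigma_s$, we now have the required basic instance, with $\pi=P_a$. Otherwise, rename the observer $G$ and continue.

**Step 3: making $\Sigma_e=\Sigma$.** Call a nonempty $Y\subseteq Q$ an *expansion* of $D$ if each of its states is reached from $Y\cap D$ by a path inside $Y$ that uses only events outside $\Sigma_e$.

Define a DFA $\hat G$ whose states are the nonempty subsets of $Q$. For $\sigma\in\Sigma_e$, the event $(\sigma,Y)$ leads from $X$ to $Y$ if $Y$ is an expansion of $\delta(X,\sigma)$. This event is removable exactly when $\sigma$ is, and $\pi(\sigma,Y)=P_a(\sigma)$. A state $X$ is secret if $X\subseteq Q_S$. We form one instance for each expansion of $\{q_0\}$, taken as the initial state.

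A path $(\sigma_1,X_1)\cdots(\sigma_n,X_n)$ from a state $X_0$ *carries* a string $u$ from $q$ if $P_e(u)=\sigma_1\cdots\sigma_n$ and
$$\delta(q,u')\in X_{|P_e(u')|}\quad\text{for every }u'\le u.$$
For each $q\in X$ and $O\in\mathcal O(q)$, give $X$ the obligation consisting of the paths from $X$ that carry a member of $O$ from $q$. A product construction shows that this language is regular. Its strings contain at most one removable event.

Suppose that $K$ is a solution for $G$. For $v\in P_e(K)$, put
$$X(v)=\{\delta(s):s\in K,\ P_e(s)=v\}.$$
Then $X(\epsilon)$ is an expansion of $\{q_0\}$, and $X(v\sigma)$ is an expansion of $\delta(X(v),\sigma)$. Obtain $\hat v$ by pairing the last event of each nonempty prefix $v'$ of $v$ with $X(v')$. The strings $\hat v$ form a prefix-closed language of $\hat G$ started at $X(\epsilon)$.

If $su\in K$, the segment of $\widehat{P_e(su)}$ that follows $\widehat{P_e(s)}$ carries $u$ from $\delta(s)$. So the obligations are met. If $t$ covers $s$, then $\widehat{P_e(t)}$ covers $\widehat{P_e(s)}$, because the pairing preserves prefixes. We have thus obtained a solution for $\hat G$.

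Conversely, let $\hat K$ be a solution for $\hat G$. Let $K$ consist of the strings carried from $q_0$ by members of $\hat K$. It is nonempty and prefix-closed. If $\hat s$ carries $s$, and its continuation $\hat u$ carries $u$ from $\delta(s)$, then $\hat s\hat u$ carries $su$. Hence $K$ meets its obligations.

By induction and the definition of an expansion, every state in the last set of a path from the initial state is reached by a string that the path carries. Let $\hat s\in\hat K$ carry $s$, and let $\hat t$ cover $\hat s$. Then $\hat t$ carries a non-secret string $t$. The first components of $\hat s$ and $\hat t$ spell $P_e(s)$ and $P_e(t)$. Since $\Sigma_a\subseteq\Sigma_e$, the string $t$ covers $s$.

Finally, if $\hat K$ is regular, then $K$ is effectively regular, again by a product construction. ∎
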